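# Solvability of Metrically Regular Equations on Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric regularity can be lost when a mapping is restricted to a subspace. We ask whether the restricted equation at least has solutions. Let $X$ be an infinite-dimensional separable Banach space, and let $X_N$ be increasing finite-dimensional subspaces with dense union. We prove three results about Lipschitz continuous, metrically regular functions $f$ with values in $\mathbb R^2$. In every such $X$, Hilbert space included, the equation $f(x)=0$ may be solvable and yet have no solution in any $X_N$. If $X^*$ is separable, then for all right sides outside a set of first category, every solution is a limit of solutions in $X_N$. If $X^*$ is not separable, this generic statement fails: a globally metrically regular $f$ can map each $X_N$ into finitely many half-lines. The two counterexamples extend to any larger finite number of equations. For more than two equations we obtain the positive result when $X$ is superreflexive.

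**Key Words.** Metric regularity, discrete approximation, Lyusternik–Graves theorem, Asplund space, Lipschitz quotient.

**AMS Subject Classification.** 49J53, 47J07, 65J15, 46B80.

## 1 Introduction

A bounded linear mapping of a Banach space onto $\mathbb R^m$ remains surjective on all sufficiently large members of an increasing sequence of subspaces with dense union. Consequently, if a smooth system of $m$ equations has a surjective derivative at a solution, then that solution is a limit of solutions lying in these subspaces. For nonsmooth systems, the role of surjectivity of the derivative is played by metric regularity. This paper examines how much of the conclusion survives.

In what follows $X$ is a separable real Banach space, and $X_1\subset X_2\subset\cdots$ are finite-dimensional subspaces with dense union. We write $|\cdot|$ for the Euclidean norm, $\mathbb B_r(x)$ for a closed ball, and $d(x,C)$ for the distance to a set, with $d(x,\emptyset)=\infty$.

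**Definition 1.** A function $f:X\to\mathbb R^m$ is *metrically regular* at $\bar x$ if there is $\kappa\ge0$ such that
$$d(x,f^{-1}(y))\le\kappa\,|y-f(x)| \tag{1}$$
for all $(x,y)$ near $(\bar x,f(\bar x))$. It is *globally metrically regular* if (1) holds for all $(x,y)$.

Dontchev and Veliov [5] proved that metric regularity persists under approximations whose error has a small Lipschitz constant; see also the related approximation theorem in [3]. They looked for a version in which the space is approximated too, and pointed out an obstacle: a restriction to a subspace need not be metrically regular. Their convergence theorems for discretized problems assume that discrete solutions exist. This leads to a more basic question. *Does metric regularity of a Lipschitz continuous $f$ imply that the discretized equation*
$$f(x)=y,\qquad x\in X_N, \tag{2}$$
*is solvable for large $N$?*

For $m=1$ it does, since $f-y$ takes both signs near a solution. For $m=2$ we give a complete answer, both for a prescribed $y$ and for a generic one.

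The closest earlier work concerns *Lipschitz quotients*, that is, Lipschitz continuous and globally metrically regular functions. Bates, Johnson, Lindenstrauss, Preiss and Schechtman [2] gave a Lipschitz quotient on $\ell_p$ none of whose finite-dimensional restrictions is one. They also proved an affine approximation theorem for superreflexive spaces, which we use in Section 5. On separable spaces containing $\ell_1$, Johnson, Lindenstrauss, Preiss and Schechtman [7] constructed Lipschitz quotients that factor through a metric tree, so that their derivatives have rank at most one. To our knowledge, the solvability of (2) has not been studied in this generality.

Section 2 shows that in every infinite-dimensional $X$ all the equations (2) can be unsolvable at the reference value. Section 3 shows that, for two equations, such values are exceptional when $X^*$ is separable, that is, when $X$ is an Asplund space. In Section 4 we prove that this condition on $X$ is necessary. Section 5 treats more equations and poses two questions.

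## 2 An equation without discrete solutions

**Theorem 1.** *Let $\dim X=\infty$ and $m\ge2$. There exist a Lipschitz continuous $f:X\to\mathbb R^m$ and $\kappa,\varepsilon>0$ such that (1) holds whenever $|f(x)|<\varepsilon$ and $|y|<\varepsilon$, and $f^{-1}(0)$ is nonempty but meets no $X_N$.*

We identify $\mathbb R^2$ with $\mathbb C$. The proof first constructs the zero set and a function that is regular in a coarse sense, using a variant of the classical lakes of Wada. Four additional variables then make the regularity exact.

For a nonempty closed set $Z$ in a Banach space $V$, put $r(x)=d(x,Z)$. Let $d_Z(x,x')$ be the infimum of $\int_\gamma ds/r$ over the paths $\gamma$ joining $x$ to $x'$ in $V\setminus Z$.

**Lemma 1.** *Let $V$ be separable and infinite-dimensional, and let $E_1,E_2,\dots$ be finite-dimensional subspaces. There are a nonempty, closed, nowhere dense set $Z$ that meets no $E_N$, a function $\theta:V\setminus Z\to\mathbb R$, and $b\ge1$ with the following properties.*

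*(i) The function $g=\log r+i\theta$ is $b$-Lipschitz for $d_Z$.*

*(ii) For every $x\notin Z$, every $T>0$ and every unit-speed segment $\ell:[0,T]\to\{\operatorname{Re}\le0\}$ with $\ell(0)=g(x)$, there is a path $\gamma$ from $x$, $b$-Lipschitz for $d_Z$, with $|g\circ\gamma-\ell|\le b$.*

**Proof.** *Step 1: two nets.* Given a finite-dimensional $E\subset V$, an Auerbach basis of a three-dimensional quotient of $V/E$ yields a linear $P:V\to\ell_\infty^3$ of norm at most 1. It vanishes on $E$ and has a linear right inverse of norm at most 4.

For $\delta>0$, let $\mathcal N'$ be the preimage under $P$ of the edges of the cubic lattice $4\delta\mathbb Z^3$. Define $\mathcal N$ likewise, with the lattice shifted by $(2\delta,2\delta,2\delta)$. Then $E\subset\mathcal N'$, and the two nets are at distance at least $2\delta$.

There is an absolute constant $c\ge2$ such that every polygonal path of length $l\ge0$ has a *copy* in either net. This is a polygonal path of length at most $c(l+\delta)$, lying within $c\delta$ of the original, with endpoints moved by at most $c\delta$. The initial point is kept if it lies in the net. To obtain a copy, subdivide into steps of length at most $\delta$ and move alternately along $\ker P$ and along lattice edges.

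*Step 2: induction.* Put $\lambda=1/(1000c)$ and $\rho_n=\lambda^n$. Starting from $\Sigma_0=V$ and $\theta_0=0$, we construct sets $\Sigma_n$, functions $\theta_n:V\to\mathbb R$, and points called $(n,k)$-*hubs*, for $n\ge1$ and $k\in\mathbb Z$. With $s_n=d(\cdot,\Sigma_n)$, they will satisfy:

- (a) If $x\notin\Sigma_n$, then $\theta_n$ is $\rho_n^{-1}$-Lipschitz on $\mathbb B_{10c\rho_n}(x)$.
- (b) If $a$ is an $(n,k)$-hub, then $2\rho_n\le s_n(a)\le c\rho_n$, and $\theta_n=k$ on $\mathbb B_{10c\rho_n}(a)$.
- (c) For every $k$, each point of $\Sigma_n$ is joined in $\Sigma_n$, by a polygonal path of length at most $420c^2\rho_n$, to a point within $c\rho_n$ of an $(n,k)$-hub.

To pass from $n$ to $n+1$, write $\rho=\rho_n$, $s=s_n$, $\delta=\rho_{n+1}$ and $\Delta=20c\delta=\rho/50$. The *route* of a pair $(p,k)$ runs straight from $p$ to an almost nearest point of $\Sigma_n$, follows (c), and runs straight to the hub $a$ given there. For $n=0$ it is just the point $p$. We use two countable families of routes, each route carrying a function $\vartheta$ on $V$.

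- *First kind.* Here $p$ ranges over a countable dense subset of $\{s<\rho-10\Delta\}$, $k$ is arbitrary, and $\vartheta\equiv k$. The route lies in $\{s<\rho-10\Delta\}\cup\mathbb B_{c\rho}(a)$.
- *Second kind.* Here $p$ ranges over a countable dense subset of $\{2\rho\le s\le c\rho\}$, and $|k-\theta_n(p)|\le2$. The route lies in $\Sigma_n\cup\mathbb B_{2c\rho}(p)\cup\mathbb B_{c\rho}(a)$. By (a) and (b), $\theta_n$ is $5/\rho$-Lipschitz on $\mathbb B_{3c\rho}(p)\cup\mathbb B_{3c\rho}(a)$; distinguish whether or not $\|p-a\|\le7c\rho$. Let $\vartheta$ extend this restriction with the same constant.

Write $\bigcup E_N$ as a countable union of compact sets, each with finite-dimensional span. We treat these sets one at a time. When such a set $\Gamma_0$ is taken up, consider $\theta_n$ on
$$\{x\notin\Sigma_n: d(x,\Gamma_0)\le\rho\}.$$
By (a) and compactness it is bounded there, and hence Lipschitz by (a) again. Let $\vartheta_0$ be a Lipschitz extension. We keep the same $\Gamma_0$ and $\vartheta_0$ until the first step at which $\operatorname{Lip}\vartheta_0\le1/\delta$. At that step $\Gamma_0$ is called *active*, and at the next step a new compact set is taken up.

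Form the nets for $E=\operatorname{span}\Gamma_0$. For $j=1,2,\dots$, copy the $j$-th route into $\mathcal N'$ and translate it by a vector in $\ker P$ of norm $7\Delta$. Since $\ker P$ is infinite-dimensional, this vector can be chosen at distance more than $2\Delta$ from the span of the copy and of $\Gamma_0,\dots,\Gamma_{j-1}$. Call the result $\Gamma_j$, call its function $\vartheta_j$, and declare it active.

The sets $\Gamma_j$, $j\ge0$, lie in $\mathcal N'$ and have disjoint $\Delta$-neighborhoods. Define $\theta_{n+1}=\vartheta_j$ on the $j$-th neighborhood and $\theta_{n+1}=\theta_n$ elsewhere. In particular, $\vartheta_0$ is still an extension of the required kind at the next step. For $j\ge1$ the $j$-th neighborhood lies within $9\Delta$ of its route, so
$$\theta_{n+1}=\theta_n\quad\text{on }\{s\ge\rho-\Delta\}. \tag{3}$$

Call a point *free* if it has $s\le\rho-\delta$ and is at distance at least $2\delta$ from every active set. Let $\Sigma_{n+1}$ consist of the points joined to
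$$\mathcal N_0=\mathcal N\cap\{s<\rho-10\Delta\}$$
by a free polygonal path of length at most $12c\Delta$.

We claim that $z\in\Sigma_{n+1}$ if $s(z)\le\rho-3c\delta$ and either $z\in\mathcal N$ or $z$ is at distance at least $3c\delta$ from the active sets. Indeed, first move by at most $c\delta$ into $\mathcal N$, if necessary. Then follow the copy in $\mathcal N$ of a segment that advances by $11\Delta$ toward an almost nearest point of $\Sigma_n$, or reaches that point. This path is free, is short enough, and ends in $\mathcal N_0$.

Thus for $x\notin\Sigma_{n+1}$ the ball $\mathbb B_{10c\delta}(x)$ lies either in $\{s\ge\rho-\Delta\}$ or in the $\Delta$-neighborhood of an active set. This gives (a).

As $(n+1,k)$-hubs take those initial points of paths $\Gamma_j$ of the first kind, with label $k$, that lie within $c\delta$ of $\Sigma_{n+1}$. Then (b) holds. For (c), go first to a point $z_0\in\mathcal N_0$. Some $\Gamma_j$ of the first kind with label $k$ starts at a point $a'$ within $8\Delta$ of $z_0$. By the claim, the copy of $[z_0,a']$ in $\mathcal N$ lies in $\Sigma_{n+1}$. The total length is at most $21c\Delta=420c^2\delta$.

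*Step 3: the limit.* The closed sets $\{s_n\le\rho_n\}$ decrease; let $Z$ be their intersection. Each point of $\Sigma_n$ is within $c\rho_{n+1}$ of $\Sigma_{n+1}$. By completeness, $Z\ne\emptyset$ and
$$|r-s_n|\le\rho_n .$$
In particular, $r\ge\rho_{n+1}$ on the sets active in the passage from $n$ to $n+1$, so $Z$ meets no $E_N$. By (b) and (c), $Z$ has empty interior. By (3), we can define $\theta=\theta_n$ on $\{s_n>\rho_n\}$.

For $x\notin Z$, let $n$ be the least index with $s_n(x)\ge2\rho_n$. Then $\rho_n\le r(x)\le3\rho_{n-1}$, so (a) gives (i). Moving straight toward $\Sigma_n$ until $s_n=2\rho_n$, and then along a nearby path of the second kind, we reach a hub of level $n$ within bounded $d_Z$-distance. Here and below, "bounded" refers to a constant depending only on $c$.

Paths of the second kind lead from an $(n,k)$-hub to $(n,k\pm1)$-hubs within bounded distance. For $n\ge2$, a path of the first kind leads likewise to an $(n-1,k)$-hub. By moving toward $Z$ until $r=\rho_{n+1}$ and applying the preceding paragraph, we also reach a hub of level greater than $n$. By (i), its indices differ boundedly from $(n,k)$. Boundedly many of the earlier moves therefore take us to an $(n+1,k)$-hub.

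At an $(n,k)$-hub, $g$ is within bounded distance of $n\log\lambda+ik$. Every point of the left half-plane is within bounded distance of one of these numbers. To obtain (ii), choose such a number for each of $\ell(1),\ell(2),\dots$ and join the corresponding hubs successively. □

**Proof of Theorem 1.** It suffices to treat $m=2$, since further equations can be taken to be independent linear coordinates. Write $X=V\oplus\mathbb R^4$ and apply Lemma 1 to the projections $E_N$ of $X_N$ on $V$.

*Step 1: a set-valued enlargement of $g$.* Put $T=20b$. Consider any unit-speed segment $\ell$ and any $b$-Lipschitz path $\gamma$ in $(V\setminus Z,d_Z)$, both defined on $[0,T]$, with $|g\circ\gamma-\ell|\le b$. For $t\in[0,T]$ and $s\in[0,1]$ put
$$Q=\ell\big([t,\;T-s(T-t)]\big)+\mathbb B_{4b-s+t/T}(0).$$
Say that $Q$ is *attached* to $x$ if $d_Z(x,\gamma(t))\le s$. In that case $|g(x)-\ell(t)|\le2b$, so
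$$\mathbb B_b(g(x))\subset Q\subset\mathbb B_{27b}(g(x)).$$
If the segment defining $Q$ has length at most $10b$, then $Q\subset\mathbb B_{17b}(g(x))$. Otherwise we call $Q$ *long*; then $s<1/2$ and $t<10b$.

Let $D(x)$ be the closure of the union of $\mathbb B_T(g(x))$ and all sets attached to $x$. If $d_Z(x,x')\le\eta\le1/2$, replacing $s$ by $s+\eta$ turns a long set attached to $x$ into a set attached to $x'$. This moves it by at most $(T+1)\eta$. Hence $D$ is Lipschitz for $d_Z$ and the Hausdorff distance.

We claim that if $r(x)\le e^{-T}$, $y\in D(x)$ and $0<\eta\le1$, then
$$\mathbb B_{\eta/(2T)}(y)\subset D(x')\quad\text{for some }x'\text{ with }d_Z(x,x')\le2b\eta. \tag{4}$$
By Lemma 1(ii), the sets attached to $x$ cover $\mathbb B_T(g(x))$. So it suffices to prove (4) with radius $\eta/T$ for $y$ in an attached set $Q$. If $|y-g(x)|\le19b$, take $x'=x$. Otherwise $Q$ is long, and there are two cases.

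- If $s\ge\eta$, move toward $\gamma(t)$ and replace $s$ by $s-\eta$. The new set contains $Q+\mathbb B_\eta(0)$.
- If $s<\eta$, take $x'=\gamma(t+\eta)$ and replace $(t,s)$ by $(t+\eta,0)$. The radius grows by at least $\eta/T$. The point of the segment nearest to $y$ is not discarded, since otherwise $|y-g(x)|\le8b$.

This proves (4).

The set $C=D(x)-g(x)$ is bounded by $27b$ and is star-shaped with respect to every point of $\mathbb B_b(0)$. Hence $C+\mathbb B_{\eta b}(0)\subset(1+\eta)C$ for all $\eta>0$. Its Minkowski functional is therefore $1/b$-Lipschitz and, on bounded sets, depends Lipschitz continuously on $x$ for $d_Z$. Radial stretching gives bijections
$$\Psi_x:[0,1]^2\to D(x)$$
that are uniformly bi-Lipschitz, and uniformly Lipschitz in $x$ for $d_Z$.

*Step 2: a sawtooth of variable period.* For $u=(u_0,u_1)\in\mathbb R^2$ and $j\in\mathbb Z$, let
$$a_j=d(e^{-j}u_{j\bmod2},\,2\mathbb Z)\in[0,1].$$
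For $\tau\in[j,j+1]$ put $\bar a=(a_j+a_{j+1})/2$ and $\mu=|\tau-j-\tfrac12|$. Let $a=a_j$ if $\tau\le j+\frac12$, and $a=a_{j+1}$ otherwise. Define $w(\tau,u)\in[0,1]$ as the point of $[\bar a-\mu,\bar a+\mu]$ nearest to $a$.

The definitions agree at integers and half-integers. The function $w$ is 1-Lipschitz in $\tau$ and $e^{1-\tau}$-Lipschitz in $u$. We can raise $w$ to 1 by first raising $a$ to 1 and then raising the other of $a_j,a_{j+1}$, each time with slope at least $1/2$. Lowering is symmetric. So any value $w'\in[0,1]$ is attained by changing $u$ by at most $2e^{1+\tau}|w'-w|$.

*Step 3: the function.* For $p=(x,u,u')\in(V\setminus Z)\times\mathbb R^2\times\mathbb R^2$, put
$$G(p)=\Psi_x\big(w(\log r(x),u),\,w(\log r(x),u')\big),\qquad f(p)=e^{G(p)}.$$
Put $f=0$ on $Z\times\mathbb R^4$. Since $|G-g|\le27b$, the ratio $|f|/r$ lies between two positive constants. The local Lipschitz modulus of $G$ is $O(1/r)$. Thus $f$ is Lipschitz on $X$, its zero set $Z\times\mathbb R^4$ meets no $X_N$, and (1) holds for $y=0$.

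Let $0<r(x)\le e^{-T}$ and $|z-G(p)|\le1/(2T)$. By (4), a change of $x$ of size $O(r(x)|z-G(p)|)$ puts $z$ into $D(x)$. It changes $G$ by $O(|z-G(p)|)$. By Step 2, a change of $(u,u')$ of size $O(r(x)|z-G(p)|)$ then makes $G$ equal to $z$.

Hence there are $\kappa,\varepsilon,\alpha>0$ such that (1) holds at $(p,y)$ when $0<|f(p)|<\varepsilon$ and $|y-f(p)|\le\alpha|f(p)|$, with a solution at the indicated distance. Subdividing the segment $[f(p),y]$ extends this to all $|y|<\varepsilon$ for which the segment avoids 0. For fixed $y\ne0$, such points $p$ are dense in $\{|f|<\varepsilon\}$, because there $f$ is open off its nowhere dense zero set. Both sides of (1) are continuous in $p$, which completes the proof. □

## 3 A theorem of Lyusternik–Graves type for subspaces

In the positive result the function may be approximated as well. Unlike in [5], its error need only be uniformly small.

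**Theorem 2.** *Let $X^*$ be separable, let $O\subset X$ be open, and let $f:O\to\mathbb R^2$ be locally Lipschitz and metrically regular at every point. There are a dense set $O'\subset O$ and a set $\mathcal E\subset\mathbb R^2$ of first category, depending only on $f$, such that the following hold for all continuous $f_N:O\cap X_N\to\mathbb R^2$ with $\delta_N=\sup|f_N-f|\to0$.*

*(i) For each $\bar x\in O'$ there are $C,\eta>0$ such that, for large $N$ and $|y-f(\bar x)|\le\eta$,*
$$d(\bar x,f_N^{-1}(y))\le C\big(|y-f(\bar x)|+d(\bar x,X_N)+\delta_N\big).$$

*(ii) If $y\notin\mathcal E$, then $d(x,f_N^{-1}(y))\to0$ for every $x\in f^{-1}(y)$.*

The set $f(O)$ is open, so (ii) applies to a residual subset of the attainable right sides. The main step is the next lemma. Its proof uses an almost maximal directional derivative, a device familiar from Preiss [8]. It combines this with the vanishing of loop integrals under maps of rank one, as in Wenger and Young [10].

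**Lemma 2.** *Under the assumptions of Theorem 2, every open ball $B\subset O$ contains a point $\bar x$ for which there is a linear $R:\mathbb R^2\to X$ with*
$$f(\bar x+R\zeta)=f(\bar x)+\zeta+o(|\zeta|). \tag{5}$$

**Proof.** Shrink $B$ so that $f$ is Lipschitz on $B$ and metrically regular at all its points, with a common constant smaller than some $\kappa$. Write $f=(f^1,f^2)$, and suppose that there is no such $\bar x$. Then the Jacobian of $f$ vanishes almost everywhere on every two-dimensional section of $B$. Green's formula for Lipschitz functions gives
$$\oint\chi(f^2)\,df^1=0 \tag{6}$$
around every triangle in $B$, for every $\chi\in C^1(\mathbb R)$ and in any Cartesian coordinates of $\mathbb R^2$.

Define
$$p(e)=\sup\big\{|f(x+te)-f(x)|/t:\ t>0,\ x,\,x+te\in B\big\}.$$
This is a nonzero continuous seminorm; subadditivity follows by replacing a segment with a fine staircase. A continuous convex function on a space with separable dual is Fréchet differentiable on a dense set [1]. Hence there are $e$ with $p(e)=1$ and $K\ge1$ such that
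$$p(Ke+h)+p(Ke-h)\le2K+\tfrac14\qquad\text{for }\|h\|\le\kappa .$$
Choose $x\in B$ such that $t\mapsto f(x+te)$ has a derivative at 0 of length greater than $1-1/(8K)$. Choose coordinates in which $f(x)=0$ and this derivative points along the first axis.

For small $t>0$, metric regularity gives $h$ with $\|h\|\le\kappa$ and $f(x+th)=(0,t)$. Consider the triangle with vertices $x\pm Kte$ and $x+th$. On its base we have $|f^2|\le t/10$, and $f^1$ increases by at least $(2K-\frac14)t$.

Take $0\le\chi\le1$ equal to 1 on $[-t/10,t/10]$ and to 0 on $[t/5,\infty)$. The integral in (6) along the base is at least $(2K-\frac14)t$. The image of the other two sides has length at most $(2K+\frac14)t$, of which at least $8t/5$ lies in $\{f^2\ge t/5\}$. The integral along them therefore has absolute value less than $(2K-1)t$. This contradicts (6). □

**Proof of Theorem 2.** Let $O'$ be the set of points satisfying (5), and fix $\bar x\in O'$. Let $L$ be a Lipschitz constant of $f$ near $\bar x$, let $x_N$ be a point of $X_N$ nearest to $\bar x$, and choose linear $R_N:\mathbb R^2\to X_N$ with $R_N\to R$. There is $\eta>0$, depending only on $f$ and $\bar x$, such that for large $N$ and $|\zeta|\le4\eta$,
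$$|f_N(x_N+R_N\zeta)-f(\bar x)-\zeta|\le|\zeta|/2+L\,d(\bar x,X_N)+\delta_N .$$
For $|y-f(\bar x)|\le\eta$ and large $N$, the function $\zeta\mapsto\zeta+y-f_N(x_N+R_N\zeta)$ therefore maps the disc of radius
$$2\big(|y-f(\bar x)|+L\,d(\bar x,X_N)+\delta_N\big)$$
into itself. Brouwer's theorem gives (i), with $C$ depending only on $L$ and $\|R\|$.

Let $\{O_i\}$ be a countable base of $O$. By (i), $f(O'\cap O_i)$ has an open neighborhood $G_i$, depending only on $f$, such that each $y\in G_i$ belongs to $f_N(O_i\cap X_N)$ for large $N$. Since $f(O_i)\subset\overline{G_i}$, the set $f(O_i)\setminus G_i$ is nowhere dense. The union $\mathcal E$ of these sets satisfies (ii). □

## 4 Spaces with nonseparable dual

**Theorem 3.** *If $X^*$ is not separable, then for every $m$ there is a Lipschitz continuous, globally metrically regular $f:X\to\mathbb R^m$ such that each $f(X_N)$ is contained in finitely many half-lines.*

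For $m\ge2$, none of the equations (2) is then solvable, except for $y$ in a null set of first category. Together with Theorem 2, this shows that *generic solvability of (2), for all Lipschitz continuous and metrically regular $f:X\to\mathbb R^2$, is equivalent to separability of $X^*$.*

As in [7], we factor $f$ through a tree and lift its branches from a dense set of points. Here $X$ need not contain $\ell_1$; the James tree space [6] is an example. We use instead a biorthogonal system of a kind that goes back to Stegall [9], see also [4].

A *node* is a nonempty finite sequence of nonnegative integers. Its first term is its *block*, and its extensions by one term are its *children*. A *chain* is a finite sequence of nodes, each a child of the preceding one.

**Lemma 3.** *If $X^*$ is not separable, there are a linear subspace $X_0\supset\bigcup X_N$ and a biorthogonal system $(e_\tau,e^*_\tau)$, indexed by the nodes, with $e_\tau\in X_0$ and $\|e_\tau\|\le1$. Each $x\in X_0$ has finitely many nonzero coordinates $e_\tau^*(x)$, and for every chain $C$ the functional $e_C^*=\sum_{\tau\in C}e^*_\tau$ has norm at most $A=39$.*

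**Proof.** The dual unit ball is weak\* metrizable and contains an uncountable $\frac12$-separated set. Those points of this set that are weak\* condensation points form a nonempty set $\Phi$ without weak\* isolated points. Enumerate the nodes as $\tau_1,\tau_2,\dots$, parents first. Fix an element of $\Phi$ to serve as the parent functional of the nodes of length one.

At step $k$, choose a finite-dimensional $E_k$ containing $E_{k-1}$, $X_k$ and $z_1,\dots,z_{k-1}$. Take it so large that $\|\xi|_{E_k}\|\ge\|\xi\|/2$ for all $\xi\in\operatorname{span}\{\xi_1,\dots,\xi_{k-1}\}$. Choose $\phi_{\tau_k}\in\Phi$, different from its parent functional $\phi$, with
$$\|(\phi_{\tau_k}-\phi)|_{E_k}\|\le2^{-k-2}.$$
Subtract from $\phi_{\tau_k}-\phi$ a norm-preserving extension of this restriction. The result $\xi_k$ vanishes on $E_k$ and has norm at least $1/4$.

For $\xi$ in the above span,
$$\|\xi_k-\xi\|\ge\max\{\|\xi\|/2,\ 1/4-\|\xi\|\}\ge1/12.$$
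So there is $z_k$ of norm at most 13 with $\xi_k(z_k)=1$ and $\xi_l(z_k)=0$ for $l<k$. Sums of the $\xi_k$ along chains telescope up to an error of $1/4$, so they have norm at most 3. Take $e_{\tau_k}=z_k/13$, $e^*_{\tau_k}=13\xi_k$ and $X_0=\bigcup E_k$. □

Fix the constants
$$\Theta=8A,\quad K=9A\Theta,\quad M=32K,\quad L=1+MA,\quad \nu=8KL,\quad\Lambda=4K\nu .$$
The preimages of the branches of the tree will be widening tubes of the following kind.

**Definition 2.** A *horn* $H=(\sigma,S,o,j)$ consists of a node $\sigma$ in block 0, a finite set $S$ of *closed* nodes, a $\Lambda$-Lipschitz curve $o$ from $[0,\infty)$ into a finite-dimensional subspace of $X_0$, and a right-continuous function $j:[0,\infty)\to\{1,2,\dots\}$ with finitely many jumps. We require:

- (H1) The coordinates of $o(t)$ at $\sigma$ and at its descendants do not depend on $t$.
- (H2) Jump points $t<t'$ of $j$ satisfy $t'>4t$. Moreover, all coordinates of $o(t')$ in block $j(t)$ vanish whenever $t'\ge t/2$.

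Let $W$ be the union of the sets $\operatorname{co}\{e_\tau:\tau\in C\}$ over the chains $C$ that start at $\sigma$ and whose other nodes are not closed. Let $q_t(x)$ be the maximum of $|e_C^*(x)|$ over the chains that start at the one-term node $(j(t))$ and whose other nodes are closed. Put
$$R(t)=o(t)+KtW,\qquad h(x)=\sup_{t\ge0,\ a\in R(t)}\big\{t-\|x-a\|-Mq_t(x)\big\},\qquad\Omega=\{h>0\}.$$
We call $t$ a *station* of $x$ if $d(x,R(t))\le\Theta t$.

Let $t\ge t'$, $a\in R(t)$ and $a'\in R(t')$. Applying the functional of the chain that defines $a$, and using (H1), we get
$$\|a-a'\|\ge K(t-t')/A=9\Theta(t-t').$$
Hence $h$ is finite and $L$-Lipschitz, $h(o(0))=0$, and any two stations of a point satisfy $t\le2t'$. In particular, $j$ takes at most two values on the stations of a point.

For $r\ge0$, the *shift* $H^r$ is the horn $(\sigma,\,S,\,o(r+\cdot)+Kre_\sigma,\,j(r+\cdot))$. Its set $R^r(t)$ is contained in $R(t+r)$, and every point of $R(t+r)$ is within $2Kr$ of it. Therefore
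$$h^r+r\le h\le\max\{h^r,0\}+3Kr. \tag{7}$$

During the construction we keep a finite set of *used* nodes, closed under taking parents. It contains the nodes $\sigma$ and $(j(t))$, the sets $S$, and the supports of the curves $o$ of all current horns. We enlarge it whenever needed. All other nodes are *fresh*.

A list of horns $(H;H_1,\dots,H_p)$ is a *junction* if the following hold.

- (J1) $\Omega_l\subset\Omega$, and this remains true if the same finite set of fresh nodes is closed in $H$ and in $H_l$.
- (J2) If $k<l$ and $t$ is a station of $y$ for $H_l$, then $h_k(y)\le-4\Theta t$.
- (J3) If some point has station $t$ for $H_l$ and station $t'$ for $H$, then $t\le2t'$, and the coordinates of $o(t')$ in block $j_l(t)$ vanish.

By (J2), the sets $\Omega_l$ are disjoint. The pair $(H;H)$ is a junction. Closing nodes can only decrease $h$ and remove stations. So a junction remains one if fresh nodes are closed in all its horns, or only in $H_1,\dots,H_p$.

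We need one more operation. Let $H$ be a horn and let $x\in X_0$ have used support. For each value of $j$ on the stations of $x$, choose a chain $C$ attaining $q_t(x)$ and a fresh child $\tau$ of its last node. Give $e_\tau$ the sign of $e^*_C(x)$, either sign if this is zero. The sum $u$ of these at most two signed vectors is an *exit vector* for $(H,x)$. Once the nodes $\tau$ are closed, the new seminorms $\hat q_t$ satisfy
$$\hat q_t(\alpha x+\mu u+v)\ge\alpha q_t(x)+\mu\qquad(\alpha,\mu\ge0) \tag{8}$$
for every original station $t$ of $x$ and every $v$ whose coordinates vanish on the corresponding chain $C\cup\{\tau\}$.

**Lemma 4.** *Let $H$ be a horn, $x\in X_0$ and $\eta=h(x)>0$. By closing fresh nodes one obtains a horn $H_1$ and a point $x'\in X_0\cap(\Omega\setminus\Omega_1)$ with $\|x'-x\|\le\eta$.*

**Proof.** Take an exit vector $u$, close its nodes, and put $x'=x+2\eta u/M$. The old seminorms are the same at $x$ and $x'$, so $h(x')\ge\eta-4\eta/M>0$.

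By (8), the terms of $h_1(x')$ at stations of $x$ are at most $\eta+4\eta/M-2\eta<0$. For any other $t$ and $a\in R(t)$, a coordinate of $u$ shows that $\|x'-a\|\ge2\eta/(MA)$. Hence
$$\Theta t<\|x-a\|\le(1+2A)\|x'-a\|,$$
and these terms are negative too. □

**Lemma 5.** *Let $(H;H_1,\dots,H_p)$ be a junction, and let $x\in X_0\cap\Omega$ lie in no $\Omega_l$. After finitely many fresh nodes are closed in $H_1,\dots,H_p$, there is a horn $H'$ with $o'(0)=x$ such that $(H;H_1,\dots,H_p,H')$ is a junction. Every point of $\Omega'$ has a nonzero coordinate at a previously fresh node.*

**Proof.** *Step 1: a path from $x$.* Choose $\Delta>0$ and $a\in R(\Delta)$ with $\|x-a\|+Mq_\Delta(x)<\Delta$. Then $\Delta$ is a station of $x$. Mark the support of $x$ and the chain defining $a$ as used. Let $\tau$ be a fresh child of the last node of that chain, and put
$$a^*=o(\Delta)+K\Delta e_\tau.$$
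Then $[a,a^*]\subset R(\Delta)$. Choose exit vectors $u_l$ for $(H_l,x)$, with disjoint supports.

Put $d_l=-h_l(x)\ge0$. Let $I_l=[d_l/2,\,2\Theta\rho_l]$, where $\rho_l$ is some station of $x$ for $H_l$. This interval is empty if there is no station or if its endpoints are in reverse order. By (J2), the intervals $I_l$ do not overlap. Let $\mu_l(s)$ be the length of $I_l\cap[0,4Ks]$. For $0\le s\le\Delta$ define
$$\gamma(s)=\Big(1-\frac s\Delta\Big)x+\frac s\Delta a^*+\frac2M\Big(1-\frac s\Delta\Big)\sum_l\mu_l(s)u_l .$$
The last term has norm at most $s/2$ and is 1-Lipschitz. So $\gamma$ is $3K$-Lipschitz and joins $x$ to $a^*$.

Now close $\tau$ and the nodes of all the $u_l$ in $H_1,\dots,H_p$. We claim that
$$h(\gamma(s))\ge s/2,\qquad h_l(\gamma(s))\le-s. \tag{9}$$
For the first inequality, compare $\gamma(s)$ with $a_s=a+(s/\Delta)(a^*-a)\in R(\Delta)$. Since $q_\Delta(\gamma(s))=(1-s/\Delta)q_\Delta(x)$, we have
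$$\|\gamma(s)-a_s\|+Mq_\Delta(\gamma(s))\le\Delta-s/2. \tag{10}$$

For the second, fix $t$ and $a'\in R_l(t)$. The coordinate at $\tau$ gives $\|\gamma(s)-a'\|\ge Ks/A$. We distinguish three cases; stations of $x$ are taken before the closing.

- If $4Ks\ge\Theta t$, then $\|\gamma(s)-a'\|\ge Ks/A\ge t+s$.
- If $4Ks<\Theta t$ and $t$ is not a station of $x$ for $H_l$, then $\|\gamma(s)-a'\|\ge\Theta t-3Ks\ge t+s$.
- If $4Ks<\Theta t$ and $t$ is a station, then by (J3) we have $t\le2\Delta$, so $s\le\Delta/2$, and $a^*$ vanishes in block $j_l(t)$. Also $t\le2\rho_l$, so $\mu_l(s)\ge4Ks-d_l/2$. By (8), the term of $h_l(\gamma(s))$ at $(t,a')$ is at most
$$-\Big(1-\frac s\Delta\Big)d_l+\frac{st}\Delta+3Ks-\mu_l(s)\le(2-K)s\le-s.$$

This proves (9).

*Step 2: the new horn.* Put $\beta=\Delta/\nu$ and $\bar t=t+\Delta-\beta$. Let $\sigma'$ be a child of $\tau$, let $S'=S$, and set
$$o'(t)=\begin{cases}\gamma(\nu t)-Kte_\tau,&t\le\beta,\\ o(\bar t)+K(\Delta-\beta)e_\tau,&t\ge\beta.\end{cases}$$
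This curve is $\Lambda$-Lipschitz and satisfies (H1).

By (H2), $t\mapsto j(\bar t)$ has at most one jump in $(2\beta,32\beta]$. Choose $t_1\in\{2\beta,8\beta\}$ so that it has none in $(t_1,4t_1]$. For $t<t_1$, let $j'(t)$ be a fixed block containing no used node. For $t\ge t_1$, let $j'(t)=j(\bar t)$. Since $t_1/2\ge\beta$, (H2) holds for $H'$. Moreover,
$$R'(t)\subset\mathbb B_{2Kt}(\gamma(\nu t))\ \ \text{for }t\le\beta,\qquad R'(t)\subset R(\bar t)\ \ \text{for }t\ge\beta. \tag{11}$$
Mark all newly chosen nodes as used.

*Step 3: verification.* Let $t$ be a station of $y$ for $H'$, and suppose first that $t\le\beta$. Then $\|y-\gamma(\nu t)\|\le3Kt$. By (9),
$$h(y)\ge KLt,\qquad h_l(y)\le-5KLt\le-4\Theta t. \tag{12}$$
This gives (J2). By (10), $\Delta$ is a station of $y$ for $H$. Since $t\le\Delta$ and $o$ vanishes in block $j'(t)$, (J3) follows.

Now let $t\ge\beta$. By (11), $\bar t\ge t$ is a station of $y$ for $H$, so (J3) follows from (H2). Each point of $R'(t)$ has $e_C^*=K\bar t$ for some chain $C$ starting at $\tau$, while $e^*_C$ vanishes on every $R_l(t')$. So for $a'\in R_l(t')$,
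$$\|y-a'\|\ge9\Theta\bar t-\Theta t\ge8\Theta\bar t .$$
We also have $\|y-a'\|\ge2t'$. This is clear if $t'$ is not a station of $y$ for $H_l$, and otherwise $t'\le2\bar t$ by (J3). Hence $t'-\|y-a'\|\le-4\Theta t$, which gives (J2).

For (J1), let $\|y-a'\|+Mq'_t(y)<t$ with $a'\in R'(t)$.

- If $t\le\beta$, then $h(y)>0$ by (12).
- If $\beta\le t\le t_1$, then $h(a')\ge\bar t\ge\Delta$ by (11), so $h(y)\ge\Delta-8L\beta>0$.
- If $t\ge t_1$, then $q'_t=q_{\bar t}$, and $h(y)>0$ by (11).

Closing the same fresh nodes in $H$ and $H'$ affects neither (10), nor (11), nor the equality $q_t'=q_{\bar t}$. So (J1) holds in full.

Finally, for the chain $C$ from $\sigma'$ that defines $a'$, we have $e_C^*(y)\ge(K-A)t>0$. This proves the last assertion. □

**Proof of Theorem 3.** We construct trees $T_n$, each consisting of a line and $n$ successively attached half-lines, oriented away from $-\infty$. Finitely many vertices divide $T_n$ into edges. Each edge, parametrized by an interval $I$, carries horns $H_I^r$, $r\in I$, that are shifts of one another. At each vertex, the last horn of the incoming edge and the first horns of the outgoing edges form a junction. We start with $T_0=\mathbb R$ and the horns
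$$\sigma=(0),\qquad S=\emptyset,\qquad o\equiv Kre_\sigma,\qquad j\equiv1.$$

Given $x\in X$, travel from $-\infty$ for as long as $x$ lies in the set $\Omega$ of the current horn. At a vertex, enter the outgoing edge whose first set $\Omega_l$ contains $x$, if there is one. By (7) and (J2), this determines an endpoint $\pi_n(x)\in T_n$.

For an edge $I$ with initial parameter $\alpha$, put
$$\psi_I(x)=\sup\big(\{\alpha\}\cup\{r\in I:x\in\Omega^r_I\}\big).$$
By (J1), this records how far the journey goes along $I$. By (7), it is $L$-Lipschitz. At most one $\psi_I(x)$ lies in the interior of its interval. Along a segment in $X$, each $\psi_I$ has derivative zero almost everywhere on the set where it equals an endpoint of $I$. Hence $\pi_n$ is $L$-Lipschitz for the length metric of $T_n$.

Choose $x_n\in X_0$ and unit vectors $v_n\in\mathbb R^m$ so that the pairs $(x_n,v_n)$ are dense in the product of $X$ and the unit sphere. At step $n$, mark the supports of all vectors of $X_n$ as used.

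If $x_n$ lies in $\Omega\setminus\bigcup\Omega_l$ at some vertex of $T_{n-1}$, put $x_n'=x_n$. Otherwise, by (7), there is an interior point $r$ of an edge with $0<h_I^r(x_n)\le1/n$. Make it a vertex, and let Lemma 4 provide $x_n'$.

Now apply Lemma 5 to $x'_n$ at that vertex, and attach there a half-line carrying the shifts of $H'$. Nodes closed in either lemma are closed on all previously existing edges beyond the vertex. This preserves all junctions and defines $T_n$.

Define $P$ continuously on $\bigcup T_n$ by letting it vanish on the line and have velocity $v_n$ on the $n$-th half-line. Let $y_n$ be its value at the start of that half-line. The functions $P\circ\pi_n$ are $L$-Lipschitz.

For the horn added at step $n$, put $c_n(r)=o'(r)+Kre_{\sigma'}$. This curve is $(\Lambda+K)$-Lipschitz and starts at $x_n'$. Whatever nodes are closed later, the function $h$ of the $r$-th shift vanishes at $c_n(r)$, and by (7) those of the earlier shifts are positive there. Thus, for $k\ge n$ and $r>0$,
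$$P(\pi_k(c_n(r)))=y_n+rv_n .$$
By continuity this also holds for $r=0$. The points $x_n'$ are dense, so $P\circ\pi_k$ converges pointwise to an $L$-Lipschitz function $f$ with
$$f(c_n(r))=f(x_n')+rv_n.$$

Let $t=|y-f(x)|>0$. Take $x_n'$ close to $x$ and $v_n$ close to $(y-f(x))/t$. Then
$$\|c_n(t)-x\|\le2\Lambda t,\qquad |y-f(c_n(t))|\le t/2.$$
Iterating gives (1) with $\kappa=4\Lambda$.

By the last assertion of Lemma 5, the set $\Omega'$ added at step $n$ misses $X_n$, and afterwards it can only shrink. So $\pi_k(X_N)\subset T_{N-1}$ for all $k$. The set $P(T_{N-1})$ is closed and lies in finitely many half-lines, and it therefore contains $f(X_N)$. □

## 5 Some consequences and open questions

In superreflexive spaces the generic result holds for any number of equations. It follows from the uniform affine approximation theorem of [2], which reads as follows. If $X$ is superreflexive, then for all $m$, $L$ and $\varepsilon>0$ there is $c>0$ with this property: for each $L$-Lipschitz $f:\mathbb B_r(x)\to\mathbb R^m$ there are a ball $\mathbb B_\rho(x_1)\subset\mathbb B_r(x)$ with $\rho\ge cr$ and a linear mapping $T$ such that
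$$|f(x_1+h)-f(x_1)-Th|\le\varepsilon\rho\qquad\text{for }\|h\|\le\rho .$$

**Theorem 4.** *If $X$ is superreflexive, then Theorem 2(ii) holds with $\mathbb R^m$ in place of $\mathbb R^2$, for every $m$, and $\mathcal E$ can be taken to have Lebesgue measure zero as well.*

**Proof.** Take a countable base of open balls $O_i$ on each of which $f$ is Lipschitz, with a constant $L$, and (1) holds for $x\in O_i$ and $y$ in a neighborhood of $f(O_i)$, with a constant smaller than some $\kappa$. For $x\in O_i$ and small $r$, apply the quoted result with $\varepsilon=1/(8m\kappa)$.

Choose $h_j$ with $\|h_j\|\le\rho$ such that $f(x_1+h_j)-f(x_1)$ is $\rho/\kappa$ times the $j$-th unit vector. Put $R\zeta=(\kappa/\rho)\sum_j\zeta_jh_j$ and $\rho'=\rho/(m\kappa)$. For $|\zeta|\le\rho'$ we have
$$|f(x_1+R\zeta)-f(x_1)-\zeta|\le2\varepsilon\rho=\rho'/4.$$
As in the proof of Theorem 2, Brouwer's theorem shows that the open ball of radius $\rho'/2$ about $f(x_1)$ lies in $f_N(O_i\cap X_N)$ for large $N$. Its center is within $Lr$ of $f(x)$, and its radius is at least a fixed multiple of $r$.

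Let $G_i$ be the union of all these balls. Then $f(O_i)\setminus G_i$ is porous, hence null and nowhere dense. Take for $\mathcal E$ the union of these sets. □

As an illustration, let $X_N$ consist of the piecewise constant controls on nested meshes whose steps tend to zero, as in [5]. Consider finitely many Lipschitz continuous, metrically regular equality constraints on the control.

- In $L^p$ with $1<p<\infty$, for almost every right side each feasible control is a limit of feasible discrete controls. By Theorem 1, "almost every" cannot be replaced by "every" once there are two constraints.
- In $L^1$, and in the closure of $\bigcup X_N$ in $L^\infty$, Theorem 3 applies. Two constraints can then leave all the discrete feasible sets empty for almost every right side.

The functions in Theorems 1 and 3 are specially constructed, and we do not claim that they are endpoint mappings of control systems.

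Two questions remain open. Does Theorem 2 hold for three or more equations in every space with separable dual? Our proof of Lemma 2 compares lengths of curves and gives only rank two. And can the exceptional set in Theorem 2 always be taken to have measure zero?
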